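\documentclass[leqno]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\title{Back-and-forth source identification for the 1D wave equation: a short proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chapouly and Mirrahimi designed a back-and-forth observer which recovers the profile $q$ of a source $q(x)\cos(\omega t)$, acting on a string of unit length initially at rest, from the Neumann trace at one end during a time $T\ge2$. We give an elementary proof of their convergence theorem, for all positive gains, all $q\in H^1_0(0,1)$ and all $\omega\neq0$. The energy of the error after $n$ passes equals the scalar product of the initial error with the error after $2n$ passes, and d'Alembert's formula shows that this product tends to zero. For $\omega=0$ the error keeps a constant energy, but $q$ is still recovered after filtering the output.
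\end{abstract}

\noindent{\bf Key words.} Back-and-forth observers, inverse source problem, d'Alembert's formula.

\section{Introduction}

Auroux and Blum~\cite{AB} suggested estimating the initial state of a system by running an observer forward and backward, again and again, over the same record of measurements. Ito, Ramdani and Tucsnak~\cite{IRT} and Ramdani, Tucsnak and Weiss~\cite{RTW} proved exponential convergence of such schemes for classes of exactly observable infinite-dimensional systems.

Chapouly and Mirrahimi~\cite{CM,CM2} adapted the method to an inverse source problem of the kind studied by Yamamoto~\cite{Y}. Given $T>0$ and $\omega\in\mathbb{R}$, one looks for $q$, knowing the output $y$ of
\begin{equation}
\label{source}
\left\{
\begin{array}{l}
u_{tt}-u_{xx}=q(x)\cos(\omega t),\quad (t,x)\in(0,T)\times(0,1),\\
u(t,0)=u(t,1)=0,\quad u(0,x)=u_t(0,x)=0,\\
y(t)=u_x(t,0).
\end{array}
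\right.
\end{equation}
Their main result \cite[Claim 1 and Theorem 8]{CM} is stated for $q\in H^2(0,1)\cap H^1_0(0,1)$. We give a short, self-contained proof of it, in the following form.

\begin{claim}
\label{claim}
Let $T\ge2$ and $q\in H^1_0(0,1)$. If $\omega\ne0$, the successive estimates produced by the observer of~\cite{CM}, with any positive gains, converge to $q$ in $H^1(0,1)$. If $\omega=0$, the same holds for the observer of frequency $1$, fed with $y(t)-\int_0^t\sin(t-r)y(r)\,dr$.
\end{claim}

\begin{remark}
The minimal observation time $T=2$ is included. The value $\omega=0$ is not set apart in~\cite{CM}, but it has to be: see Remark~\ref{zero}. The extension to several space dimensions, a separate statement of~\cite{CM}, is not considered here.
\end{remark}

The proof in~\cite{CM} constructs the observer by a trace estimate and a fixed point argument. It then establishes an $H^2\times H^1$ bound, uniform through all the time reversals, in order to apply Rellich's theorem and LaSalle's principle, and it identifies the limit by Fourier series.

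The closest later work is due to Haine~\cite{H}. For a skew-adjoint generator and a bounded observation operator, he proved that the back-and-forth scheme with colocated feedback recovers the observable part of the state in norm. Brivadis, Andrieu, Serres and Gauthier \cite[Theorems 3.7 and 3.9]{BASG} obtained weak convergence for more general systems, and strong convergence for approximately observable ones whose backward pass is the adjoint of the forward pass. To use these results here, one would build a generator for the coupled error system, prove its skew-adjointness and the approximate observability, and then rely on their analysis of the iterates of the round-trip operator.

We borrow from~\cite{H,BASG} the idea that the two passes are adjoint, but none of their results. From it we draw a single identity for the error $e_n$ after $n$ passes,
\begin{equation}
\label{key}
\|e_n\|^2=\langle e_0,e_{2n}\rangle .
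\end{equation}
The shift of indices behind \eqref{key} is a device from von Neumann's proof of the alternating projection theorem~\cite{vN}. D'Alembert's formula does the rest. It reduces well-posedness to a linear ordinary differential equation, it turns dissipation and adjointness into two cases of one application of the product rule, and it displays the wave part of $e_{2n}$ as a combination of derivatives of a function which tends to zero. No higher order estimate, compactness argument, limit system or operator theory is needed.

Section 2 turns the source into an initial datum. Section 3 recalls the observer, solves its equations and proves its convergence.

\section{An equivalent estimation problem}

From now on $q\in H^1_0(0,1)$, and all functions are real-valued. Let $Q\in H^1_{loc}(\mathbb{R})$ be the odd, $2$-periodic extension of $q$. The function
$$w(t,x):=\tfrac12\big(Q(x+t)+Q(x-t)\big)$$
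solves $w_{tt}=w_{xx}$ on $(0,1)$ with homogeneous Dirichlet conditions and initial state $(q,0)$, and $w_x(t,0)=Q'(t)$. As observed in~\cite{CM}, $y$ is the position of an oscillator driven by this free wave.

\begin{proposition}
\label{cascade}
The output of \eqref{source} belongs to $H^2(0,T)$ and satisfies
\begin{equation}
\label{osc}
\ddot y+\omega^2y=w_x(t,0),\qquad y(0)=\dot y(0)=0.
\end{equation}
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{cascade}.}
Let $S(t):=\int_0^t\cos(\omega r)\,dr$. Two differentiations in $t$ show that $u(t,\cdot)=\int_0^tS(r)w(t-r,\cdot)\,dr$ is the solution of \eqref{source}. Hence $y(t)=\int_0^tS(t-r)Q'(r)\,dr$, which is the solution of \eqref{osc}.\cqfd

\section{The observer}

For $k=0,1,2,\dots$, we call the time interval $(kT,(k+1)T)$ the $k$-th \emph{pass}, and we set $\sigma(t):=(-1)^k$ on it. The function $\tau(t):=\int_0^t\sigma(r)\,dr$ runs back and forth through $[0,T]$. With $Y(t):=y(\tau(t))$ and gains $\gamma_1,\gamma_2>0$, the observer of~\cite{CM} is
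\begin{equation}
\label{observer}
\left\{
\begin{array}{l}
\hat W^1_t=\sigma\hat W^2,\qquad \hat W^2_t=\sigma\hat W^1_{xx},\qquad \hat W^1(t,1)=0,\\[1mm]
\hat W^1(t,0)=\gamma_1(\hat Z_1-Y)+\gamma_1\gamma_2\big(\hat Z_3-\int_0^tY(r)\,dr\big),\\[1mm]
\dot{\hat Z}_1=\sigma\hat Z_2-\gamma_2(\hat Z_1-Y),\\[1mm]
\dot{\hat Z}_2=\sigma\big(-\omega^2\hat Z_1+\hat W^1_x(t,0)\big),\qquad \dot{\hat Z}_3=\hat Z_1,
\end{array}
\right.
\end{equation}
with zero initial state. The estimate of $q$ after $n$ round trips is $\hat W^1(2nT,\cdot)$.

By Proposition~\ref{cascade}, $\big(w(\tau,\cdot),w_t(\tau,\cdot),y(\tau),\dot y(\tau),\int_0^tY\big)$ also solves \eqref{observer}, with initial state $(q,0,0,0,0)$. Subtracting it from the observer, we obtain the equivalent error system
\begin{equation}
\label{error}
\left\{
\begin{array}{l}
\tilde W^1_t=\sigma\tilde W^2,\qquad \tilde W^2_t=\sigma\tilde W^1_{xx},\qquad \tilde W^1(t,1)=0,\\[1mm]
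\tilde W^1(t,0)=\gamma_1\tilde Z_1+\gamma_1\gamma_2\tilde Z_3,\\[1mm]
\dot{\tilde Z}_1=\sigma\tilde Z_2-\gamma_2\tilde Z_1,\\[1mm]
\dot{\tilde Z}_2=\sigma\big(-\omega^2\tilde Z_1+\tilde W^1_x(t,0)\big),\qquad \dot{\tilde Z}_3=\tilde Z_1,
\end{array}
\right.
\end{equation}
with initial state $(-q,0,0,0,0)$.

\subsection{Well-posedness}

Let $H^1_r(0,1):=\{v\in H^1(0,1):v(1)=0\}$. By a solution we mean a continuous function from $[0,+\infty)$ to $H^1_r(0,1)\times L^2(0,1)\times\mathbb{R}^3$ which satisfies the equations on each pass in the sense of distributions. This class contains the one used in~\cite{CM}. The trace $\tilde W^1_x(\cdot,0)$ makes sense in $L^2$ by \eqref{dalembert} below.

On the $k$-th pass we take $s=\tau(t)\in(0,T)$ as time variable, so that $\partial_s=\sigma\partial_t$. The first line of \eqref{error} is then the wave equation with a fixed end at $x=1$. By d'Alembert's formula, its finite energy solutions are exactly the functions $\tilde W^1=F_k(s+x)-F_k(s+2-x)$ with $F_k\in H^1(0,T+2)$. In terms of $f_k:=F_k'$,
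\begin{equation}
\label{dalembert}
\begin{aligned}
\tilde W^1_x&=f_k(s+x)+f_k(s+2-x),\\
\tilde W^2&=f_k(s+x)-f_k(s+2-x).
\end{aligned}
\end{equation}
Write $a_k(s):=\tilde Z_1(t)$ and $b_k(s):=\tilde Z_2(t)$. The second line of \eqref{error} holds at $t=0$, so it can be replaced by its derivative, $\partial_s\tilde W^1|_{x=0}=\gamma_1b_k$. Thus \eqref{error} amounts to $\tilde Z_3(t)=\int_0^t\tilde Z_1$ together with
\begin{equation}
\label{pass}
\left\{
\begin{array}{l}
a_k'(s)=b_k(s)-(-1)^k\gamma_2a_k(s),\\[1mm]
b_k'(s)=-\omega^2a_k(s)+f_k(s)+f_k(s+2),\\[1mm]
\gamma_1b_k(s)=f_k(s)-f_k(s+2),
\end{array}
\right.
\end{equation}
for all $k$ and almost all $s\in(0,T)$.

Through \eqref{dalembert}, the state $(\tilde W^1,\tilde W^2,\tilde Z_1,\tilde Z_2)(t)$ corresponds bijectively to
$$X_k(s):=\big(f_k(s+\cdot),a_k(s),b_k(s)\big)\in L^2(0,2)\times\mathbb{R}^2 .$$
We denote by $e_k$ the state at time $t=kT$, written in this form. Then $e_0=(-Q'/2,0,0)$ and
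\begin{equation}
\label{ends}
\big(X_k(0),X_k(T)\big)=
\begin{cases}
(e_k,e_{k+1})&\text{for even }k,\\
(e_{k+1},e_k)&\text{for odd }k.
\end{cases}
\end{equation}

\begin{proposition}
\label{wp}
For all $T>0$, $\omega\in\mathbb{R}$, $\gamma_1,\gamma_2>0$ and $q\in H^1_0(0,1)$, each of the Cauchy problems \eqref{observer} and \eqref{error} has a unique solution.
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{wp}.}
It suffices to solve \eqref{pass} uniquely when $e_k$ is given. For even $k$, this system can be rewritten as
\begin{gather}
\label{ode}
a_k'=b_k-\gamma_2a_k,\qquad b_k'=-\omega^2a_k-\gamma_1b_k+2f_k,\\
\label{delay}
f_k(s+2)=f_k(s)-\gamma_1b_k(s),
\end{gather}
and the classical method of steps applies. The state $e_k$ prescribes $a_k(0)$, $b_k(0)$ and $f_k|_{(0,2)}$. The linear differential system \eqref{ode} then determines $a_k,b_k\in H^1$ for $0\le s\le\min(2,T)$, and \eqref{delay} gives $f_k(s+2)$ for the same $s$. We repeat this until $s=T$. The case of odd $k$ reduces to the even one by taking $\big(f_k(T+2-\cdot),\,a_k(T-\cdot),\,-b_k(T-\cdot)\big)$ as unknown.\cqfd

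\subsection{Asymptotic analysis}

The following statement contains \cite[Theorem 8]{CM} for $\omega\neq0$; there $q$ is also in $H^2(0,1)$ and the limit is taken along $t=2nT$.

\begin{theorem}
\label{main}
Let $T\ge2$, $\omega\ne0$, $\gamma_1,\gamma_2>0$ and $q\in H^1_0(0,1)$. As $t\to+\infty$,
$$(\tilde W^1,\tilde W^2,\tilde Z_1,\tilde Z_2,\tilde Z_3)(t)\longrightarrow0\quad\text{in }H^1_r(0,1)\times L^2(0,1)\times\mathbb{R}^3.$$
\end{theorem}

On $L^2(0,2)\times\mathbb{R}^2$ we set
$$\big\langle(f,a,b),(g,c,d)\big\rangle:=2\int_0^2fg+\gamma_1\omega^2ac+\gamma_1bd,\qquad \|X\|^2:=\langle X,X\rangle .$$
By \eqref{dalembert}, this gives the energy used in~\cite{CM}:
\begin{equation}
\label{energy}
\|X_k(s)\|^2=\int_0^1\big(|\tilde W^1_x|^2+|\tilde W^2|^2\big)\,dx+\gamma_1\omega^2\tilde Z_1^2+\gamma_1\tilde Z_2^2=:E(t).
\end{equation}
The one computation we need compares two arbitrary passes.

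\begin{lemma}
\label{product}
For all $\omega\in\mathbb{R}$ and $j,k\ge0$, the function $s\mapsto\langle X_j(s),X_k(s)\rangle$ is absolutely continuous on $[0,T]$, and
$$\frac{d}{ds}\langle X_j,X_k\rangle=-\big((-1)^j+(-1)^k\big)\gamma_1\gamma_2\omega^2a_ja_k .$$
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{product}.}
The function is a sum of three absolutely continuous terms. With $f^+(s):=f(s+2)$, their derivatives are, by \eqref{pass},
\begin{align*}
\Big(2\int_s^{s+2}f_jf_k\Big)'&=2f_j^+f_k^+-2f_jf_k,\\
(\gamma_1\omega^2a_ja_k)'&=\gamma_1\omega^2(a_jb_k+b_ja_k)-\big((-1)^j+(-1)^k\big)\gamma_1\gamma_2\omega^2a_ja_k,\\
(\gamma_1b_jb_k)'&=-\gamma_1\omega^2(a_jb_k+b_ja_k)\\
&\quad+(f_j+f_j^+)(f_k-f_k^+)+(f_j-f_j^+)(f_k+f_k^+).
\end{align*}
The last line equals $2f_jf_k-2f_j^+f_k^+$, and the result follows by addition.\cqfd

\noindent\textbf{Proof of Theorem \ref{main}.}

\smallskip
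\noindent\underline{Step 1: a pass against itself.}
Lemma~\ref{product} with $j=k$ reads $\dot E=-2\gamma_1\gamma_2\omega^2\tilde Z_1^2$. Hence $E$ is nonincreasing and, since $\omega\ne0$, $\tilde Z_1\in L^2(0,+\infty)$. In particular, $(f_k)$ is bounded in $L^2(0,2)$ and $a_k\to0$ in $L^2(0,T)$.

\smallskip
\noindent\underline{Step 2: two passes in opposite directions.}
If $j+k$ is odd, $\langle X_j,X_k\rangle$ is constant by Lemma~\ref{product}. In view of \eqref{ends}, its values at $0$ and $T$ give $\langle e_j,e_{k+1}\rangle=\langle e_{j+1},e_k\rangle$. Applying this $n$ times, with $j+k=2n-1$, we get
\begin{equation}
\label{chain}
E(nT)=\langle e_n,e_n\rangle=\langle e_{n-1},e_{n+1}\rangle=\dots=\langle e_0,e_{2n}\rangle=-\int_0^2Q'f_{2n}.
\end{equation}

\noindent\underline{Step 3: conclusion.}
As $T\ge2$, system \eqref{ode} holds on $(0,2)$. Eliminating $b_{2n}$ from it gives
$$2f_{2n}=a_{2n}''+(\gamma_1+\gamma_2)a_{2n}'+(\gamma_1\gamma_2+\omega^2)a_{2n}\quad\text{on }(0,2).$$
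Since $a_{2n}\to0$ in $L^2(0,2)$, integration by parts shows that $\int_0^2\varphi f_{2n}\to0$ for every $\varphi\in C_c^\infty(0,2)$. Since $(f_{2n})$ is bounded in $L^2(0,2)$, this extends by density to $\varphi=Q'$. So $E(nT)\to0$ by \eqref{chain}, and $E(t)\to0$ by monotonicity. By \eqref{energy} and $\tilde W^1(t,1)=0$, the first four components of the error tend to zero. So does the last one, because $\gamma_1\gamma_2\tilde Z_3=\tilde W^1(t,0)-\gamma_1\tilde Z_1$.\cqfd

\begin{remark}
\label{zero}
For $\omega=0$, Lemma~\ref{product} gives $E(t)=\int_0^1|q'|^2$ for all $t$. The conclusion of Theorem~\ref{main} then fails for every $q\ne0$, even along $t=2nT$. The assumption $\omega\neq0$, which the proof in~\cite{CM} uses tacitly, is therefore necessary.
\end{remark}

\noindent\textbf{Proof of Claim \ref{claim}.}
Since $\tau(2nT)=0$, we have $\hat W^1(2nT,\cdot)-q=\tilde W^1(2nT,\cdot)$, and Theorem~\ref{main} settles the case $\omega\ne0$. If $\omega=0$, the function $y_1(t):=y(t)-\int_0^t\sin(t-r)y(r)\,dr$ satisfies $\ddot y_1+y_1=\ddot y=w_x(t,0)$ and $y_1(0)=\dot y_1(0)=0$. By Proposition~\ref{cascade}, it is the output of \eqref{source} for the same $q$ and the frequency $1$, so the first case applies.\cqfd

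\begin{thebibliography}{9}

\bibitem{AB}
D.~Auroux and J.~Blum, Back and forth nudging algorithm for data assimilation problems, \emph{C. R. Acad. Sci. Paris, S\'er. I} 340 (2005), 873--878.

\bibitem{BASG}
L.~Brivadis, V.~Andrieu, U.~Serres and J.-P.~Gauthier, Luenberger observers for infinite-dimensional systems, Back and Forth Nudging and application to a crystallization process, arXiv:2004.01568 (2020).

\bibitem{CM}
M.~Chapouly and M.~Mirrahimi, Distributed source identification for wave equations: an observer-based approach (full paper), arXiv:1005.5638 (2010).

\bibitem{CM2}
M.~Chapouly and M.~Mirrahimi, Distributed source identification for wave equations: an offline observer-based approach, \emph{IEEE Trans. Automat. Control} 57 (2012), 2067--2073.

\bibitem{H}
G.~Haine, Recovering the observable part of the initial data of an infinite-dimensional linear system with skew-adjoint generator, \emph{Math. Control Signals Systems} 26 (2014), 435--462.

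\bibitem{IRT}
K.~Ito, K.~Ramdani and M.~Tucsnak, A time reversal based algorithm for solving initial data inverse problems, \emph{Discrete Contin. Dyn. Syst. Ser. S} 4 (2011), 641--652.

\bibitem{vN}
J.~von Neumann, \emph{Functional Operators, Vol. II: The Geometry of Orthogonal Spaces}, Annals of Mathematics Studies 22, Princeton University Press, 1950.

\bibitem{RTW}
K.~Ramdani, M.~Tucsnak and G.~Weiss, Recovering the initial state of an infinite-dimensional system using observers, \emph{Automatica} 46 (2010), 1616--1625.

\bibitem{Y}
M.~Yamamoto, Stability, reconstruction formula and regularization for an inverse source hyperbolic problem by a control method, \emph{Inverse Problems} 11 (1995), 481--496.

\end{thebibliography}

\end{document}
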